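\documentclass[envcountsect,envcountsame,11pt]{llncs}
\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amsfonts,tikz}

\newtheorem{observation}{Observation}
\newcommand{\ppad}{\mbox{\normalfont PPAD}}
\newcommand{\pspace}{\mbox{\normalfont PSPACE}}
\newcommand{\spp}{\mbox{\normalfont SPP}}
\newcommand{\gapp}{\mbox{\normalfont GapP}}
\newcommand{\parp}{\mbox{\normalfont $\oplus$P}}
\newcommand{\eotl}{\mbox{\normalfont\scshape End of line}}
\newcommand{\twodb}{\mbox{\normalfont\scshape 2D-discrete-Brouwer}}
\newcommand{\cyc}{\operatorname{cyc}}

\begin{document}
\title{The Complexity of Preserving the Topology of End-of-line Graphs in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chen and Deng's reduction from \eotl\ to two-dimensional discrete Brouwer functions removes crossings by reconnecting the paths that cross. Goldberg described the resulting loss of topology as incurable. We ask how much of the loss is forced.

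We give a polynomial-time reduction for which the path-following graph of the Brouwer function is a subdivision of the given \eotl\ graph, together with at most one spare cycle. A second construction needs no spare cycle, provided that the instance has more than one solution. The spare cycle can be avoided on all instances, in polynomial time, if and only if $\parp=\spp$. In the black-box model, with polynomially many queries per grid edge, drawing the graph alone requires exponentially many crossings in the worst case.
\end{abstract}

\section{Preliminaries}

This section gives the definitions and the results, followed by the motivation and the relation to earlier work. The two search problems are as in~\cite{G15}.

\begin{definition}
An instance of \eotl\ is a pair of circuits $P,S$ mapping $n$-bit strings to $n$-bit strings. We identify the strings with $0,\ldots,N-1$, where $N=2^n$. The graph $G=G(P,S)$ has an arc $(u,v)$ when $S(u)=v$, $P(v)=u$ and $v\neq0$. We assume that $0$ has an outgoing arc, and we discard isolated vertices. A solution is a sink, or a source other than $0$.
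\end{definition}

So $G$ is a disjoint union of $p\geq1$ directed paths and some directed cycles (a loop counts as a cycle), and there are $2p-1$ solutions. A vertex that is neither a source nor a sink is \emph{internal}.

\begin{definition}
An instance of \twodb\ is a circuit $C$ that gives each point of $\{0,\ldots,2^k-1\}^2$ a colour in $\{0,1,2\}$. The left side has colour 1, the rest of the bottom side has colour 2, and the rest of the boundary has colour 0. A solution is a unit square whose corners carry all three colours.
\end{definition}

\begin{definition}
A \emph{door} is a grid edge whose ends have colours 1 and 2. The \emph{path-following graph} $H(C)$ has a node for each unit square. Two squares that share a door are joined by an arc, directed so that colour 1 is on its left. A square with four doors is split into two nodes, each making a right turn. A solution with two doors is split into a sink and a source. Isolated nodes are discarded.
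\end{definition}

The natural path-following algorithm of~\cite{G15} walks along $H(C)$ from the bottom-left square until it reaches a solution. Like $G$, the graph $H(C)$ consists of paths and cycles. We want the two to be the same.

\begin{definition}
$C$ \emph{embeds $G$ exactly} if $H(C)$ is a subdivision of the directed graph $G$, with $0$ at the bottom-left square. $C$ \emph{embeds $G$ with a spare cycle} if $H(C)$ is the disjoint union of such a subdivision and one cycle. The square representing a vertex is its \emph{site}.
\end{definition}

When we say that a polynomial-time map produces embeddings, we also require that vertices and their sites can be computed from each other in polynomial time, given $(P,S)$.

\begin{theorem}\label{thm:main}
There are polynomial-time maps $f_1,f_2$ from instances of \eotl\ to instances of \twodb\ such that:
\begin{enumerate}
\item[(a)] for every instance, $f_1(P,S)$ embeds $G(P,S)$, either exactly or with a spare cycle;
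\item[(b)] for every instance with more than one solution, $f_2(P,S)$ embeds $G(P,S)$ exactly.
\end{enumerate}
\end{theorem}

The remaining case depends on two counting classes. A function is in \gapp\ if it is a sum of exponentially many polynomial-time computable terms from $\{-1,0,1\}$. This class is closed under subtraction and multiplication. A language is in \spp\ if its characteristic function is in \gapp, and in \parp\ if membership means that a polynomial-time verifier accepts an odd number of witnesses. We have $\spp\subseteq\parp$; see~\cite{FFK} for these facts.

\begin{theorem}\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item[(i)] Some polynomial-time map $f$ has the property that $f(P,S)$ embeds $G(P,S)$ exactly, for every instance.
\item[(ii)] Some polynomial-time map $f$ has the property that $H(f(P,S))$ is homeomorphic to $G(P,S)$, for every instance with a unique solution.
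\item[(iii)] $\parp=\spp$.
\end{enumerate}
\end{theorem}

Equality in (iii) would put the polynomial hierarchy inside PP, by Toda's theorem~\cite{Toda} and the lowness of \spp\ for PP~\cite{FFK}.

For black-box constructions the obstruction is unconditional. A \emph{drawing} of $G$ is a set of directed unit edges of $\mathbb Z^2$ that traces a subdivision of $G$, injectively except at \emph{crossings}. At a crossing, a horizontal and a vertical strand pass straight through a common point.

\begin{theorem}\label{thm:cross}
Suppose that each $n$-bit instance with a unique solution is assigned a drawing of $G(P,S)$ with at most $K$ crossings, in a finite box depending only on $n$. Suppose that the presence of each directed unit edge can be decided with $q$ deterministic queries to $P$ and $S$. Then $(K+1)q=\Omega(2^n)$.
\end{theorem}

The map $f_1$ is black-box, with $q$ polynomial in $n$. Permitting one spare cycle therefore reduces the number of crossings from exponential to zero.

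Before the proofs, we record a consequence for path-following algorithms in general. In~\cite{G15}, such an algorithm for a problem $X$ is given by a reduction $(f,g)$ from $X$ to \eotl. On input $I$, it follows the path from $0$ in $f(I)$ and applies $g$ to the sink.

\begin{corollary}\label{cor}
For every path-following algorithm $\mathcal A$ for a problem $X$ in \ppad, there is a reduction from $X$ to \twodb\ under which the natural algorithm visits the sites of the vertices that $\mathcal A$ visits, in the same order, and yields the same solution.
\end{corollary}

\begin{proof}
Map $I$ to $f_1(f(I))$. The path from the bottom-left square is a subdivision of the path from $0$. Map the site of a solution $v$ to $g(v)$.\qed
\end{proof}

\paragraph{Motivation, and some related work:}
Computing the sink connected to $0$ is \pspace-complete~\cite{CP95}. Papadimitriou's reduction to three-dimensional Brouwer functions~\cite{Pap94} keeps track of which source leads to which sink, so this hardness transfers at once. The two-dimensional reduction of Chen and Deng~\cite{CD} keeps the endpoints, but changes how they are joined. Goldberg~\cite{G15} calls this defect ``incurable'', on the grounds that a scheme for drawing many edges will typically produce crossings. He therefore proves \pspace-completeness in two dimensions by a separate reduction from quantified boolean formulae. Corollary~\ref{cor} recovers that theorem, and Theorems~\ref{thm:main}--\ref{thm:cross} determine the extent to which his remark holds.

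Ghosh, Goldberg and Hollender~\cite{GGH} recently gave a parsimonious reduction from \eotl\ to Nash equilibrium, in order to study instances with a unique solution. Its planar step builds on~\cite{CD} and gives a bijection between solutions. We know of no earlier planar reduction that preserves even the pairing of sources with sinks.

Several of our tools are borrowed. The removal of a crossing by reconnection is from~\cite{CD}. The recursive layout of a quantified formula follows~\cite{G15}, but the gadget there creates closed wires, which we cannot afford. Our two gadgets are succinct versions of constructions of the kind used by Allender et al.~\cite{ABCDR} to prove $\mathrm{NC}^1$- and $\mathrm{TC}^0$-hardness for grid graphs. That paper also passes from a grid graph to the curves around it. Our routing through prescribed points follows the idea of Pach and Wenger~\cite{PW}, whose input graph is given explicitly. The lower bounds use Hopf's secant argument~\cite{Hopf} and the degree of the parity function~\cite{MP}.

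\section{Proof of Theorem~\ref{thm:main}}

We work with curves, and convert them to colours at the end.

\begin{definition}
A \emph{figure} is a finite set of undirected unit edges of $\mathbb Z^2$. A \emph{wiring} is an orientation of a figure with all in-degrees and out-degrees at most 1. A figure or wiring that depends on an input is \emph{succinct} if its coordinates have polynomially many bits and its edges can be recognised in polynomial time.
\end{definition}

Scaling by an exponentially bounded integer preserves succinctness. To \emph{smooth} a collection of lattice curves with crossings, first scale it by 3. Then, at each crossing $c$ of strands with unit directions $e,e'$, replace the four arcs at $c$ by
\[
c-e\to c-e+e'\to c+e'\qquad\text{and}\qquad c-e'\to c+e-e'\to c+e .
\]
The result is a wiring, each arc of which depends on a bounded number of the original arcs.

\begin{observation}\label{obs}
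(a) Let $W$ be a succinct wiring with a path that starts at the origin, runs east and then turns north. Suppose that all points of $W$ off this first segment have positive coordinates. Then we can construct in polynomial time an instance $C$ for which $H(C)$ is a subdivision of $W$, with the origin at the bottom-left square.

(b) For every instance $C$, the graph $H(C)$ is homeomorphic to a succinct wiring.
\end{observation}

\begin{proof}
(a) Apply $(x,y)\mapsto(4x+\frac12,4y+\frac12)$ to $W$. For each grid edge crossed by the image, colour its left end 1 and its right end 2. In a square where the image turns, give the fourth corner the colour of its two neighbours. Impose the boundary condition, which agrees with the colours along the first segment, and colour all other points 0. Disjoint edges of $W$ are now at distance at least 4. So the interior doors are exactly the crossed edges, and the solutions are the squares at the ends of paths, other than the origin.

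(b) Draw $H(C)$ through the centres of the squares and scale by 3. Separate the two turns in a square with four doors by cutting their corners, as in smoothing. Delete the centre of each solution with two doors.\qed
\end{proof}

The construction has three stages. We first join the sources to the sinks by disjoint curves, with no regard for the correct pairing. This reduces the problem to drawing a permutation while avoiding those curves. We then lay out the permutation using polynomial space. Finally we copy that layout into a succinct figure, in which each local routing decision is made by a quantified boolean formula.

\begin{definition}\label{def:leads}
A \emph{system of leads} for $G$ consists of the following.
\begin{itemize}
\item A box, and a segment of the $x$-axis in its interior, called the \emph{bar}, both with integer coordinates.
\item Distinct lattice points of the bar, other than its ends, called \emph{ports}. There is one port for each vertex of $G$ that is not a source.
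\item A succinct wiring in the box, with no cycles and with one path for each source, called its \emph{lead}. Each lead ends at the port of a sink, arriving from below, and otherwise avoids the bar. The lead of $0$ starts on the bottom side of the box. No other point of any lead is on the boundary.
\end{itemize}
The box and bar are computable in polynomial time. So are the correspondences between vertices and their ports or starting points, in both directions.
\end{definition}

Write $\mu(s)$ for the sink at whose port the lead of $s$ ends. Define a permutation $\pi$ of the non-source vertices by
\[
\pi(v)=S(v)\ \text{ for internal }v,\qquad \pi(\mu(s))=S(s)\ \text{ for sources }s,
\]
and let $\cyc(\pi)$ be its number of cycles. Both $\mu$ and $\pi$ are computable in polynomial space.

\begin{lemma}\label{lem:leads}
There is a function $\kappa(P,S)$ in $\#\mathrm P$ such that:
\begin{enumerate}
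\item[(a)] for every instance, we can construct a system of leads with $\cyc(\pi)\equiv\kappa+1\pmod2$;
\item[(b)] for every instance with $p\geq2$, we can construct one with $\cyc(\pi)$ odd.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:embed}
Let $\varepsilon(P,S)$ be a \gapp\ function with values in $\{0,1\}$. From a system of leads we can construct in polynomial time an instance that embeds $G$. It has a spare cycle if $\cyc(\pi)\equiv\varepsilon\pmod 2$, and is exact otherwise.
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:embed}, with $\varepsilon=0$, to the two parts of Lemma~\ref{lem:leads}. General $\varepsilon$ is needed only for Theorem~\ref{thm:equiv}.

\paragraph{Construction of the leads (proof of Lemma~\ref{lem:leads}):}
Let $Q=2N^2$ and $R=3N+2Q+1$. Let $\Omega\subseteq\{1,\ldots,Q\}$ be a set recognisable in polynomial time, to be chosen later. We assume that $\Omega$ is empty or $p\geq2$. For each $\omega\in\Omega$, temporarily add to $G$ a dummy vertex with a loop. Give the vertices distinct radii:
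\[
\begin{array}{c|c|c|c|c|c}
\text{vertex}&\text{ sink }v\ &\text{ internal }v\ &\text{ dummy }\omega\ &\text{ source }v\neq0\ &\text{ source }0\\\hline
\rho&v&N+v&2N+\omega&2N+Q+v&R
\end{array}
\]
The box is $[-2R,2R]^2$, the bar is $[-N,0]\times\{0\}$, and the port of $v$ is $(-v,0)$. Draw the following curves.
\begin{enumerate}
\item For each arc $(u,v)$, the clockwise circuit
\[
(-\rho_u,0)\to(-\rho_u,\rho_u)\to(\rho_v,\rho_u)\to(\rho_v,-\rho_v)\to(-\rho_v,-\rho_v)\to(-\rho_v,0).
\]
\item For each source $s\neq0$, the segment $(-\rho_s,-R)\to(-\rho_s,0)$. For the source $0$, the segment $(-R,-2R)\to(-R,0)$.
\item For each $\omega\in\Omega$, the clockwise boundary of
\[
[-3N-Q-\omega,\,-2N-Q+\omega]\times[-R-\omega,\,-R+\omega].
\]
\end{enumerate}
The row or column of a unit edge identifies the vertex, or the element of $\Omega$, that could be responsible for it. So the edges can be recognised in polynomial time. The curves meet the bar only at the ports of sinks.

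Outside the first quadrant, the circuits follow concentric squares and do not cross. Inside it, the circuits of two arcs cross once if the arcs can be named $(u,v),(u',v')$ with $\rho_u<\rho_{u'}$ and $\rho_v>\rho_{v'}$, and otherwise they do not meet. Let $X_0$ be the number of such \emph{inversions} among the original arcs. Each dummy loop crosses exactly the $p$ arcs that leave sources. The rectangles are nested and lie below all circuits. Each is crossed exactly by the $p-1$ segments of the sources other than $0$. The total number of crossings is therefore
\[
X=X_0+(2p-1)|\Omega| .
\]

Now smooth, scaling the box, bar and ports too. We claim that there is no cycle. A strand that reaches a rectangle from inside follows it to the next crossing (possibly the same one) and leaves outwards. Since $p\geq2$ when there are rectangles, this accounts for every part of every rectangle. These strands go on to the circuits and never return.

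In the first quadrant all strands move east or south, so there is no cycle within it. The strands are disjoint, so they leave the quadrant in the radial order in which they entered. List all vertices, including dummies, as $v_1,v_2,\ldots$ by decreasing radius. The first $p$ are the sources and the last $p$ are the sinks. Hence the strand leaving $(-\rho_{v_i},0)$ next meets the negative $x$-axis at $(-\rho_{v_{i+p}},0)$. The radius decreases on every circuit, which proves the claim. We have a system of leads.

To find the parity of $\cyc(\pi)$, let $c$ be the number of cycles of the original graph $G$, and let $\nu(s)$ be the sink on the path from $s$. Join each $\nu(s)$ back to $s$ by an abstract arc, which is not drawn. Before smoothing we then have $p+c+2|\Omega|$ closed curves. Afterwards we have $\cyc(\nu^{-1}\mu)$. Smoothing one crossing either splits a closed curve or merges two, so
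\[
\cyc(\nu^{-1}\mu)\equiv p+c+X\pmod2 .
\]
The graph of $\pi$ is obtained from $G$ by identifying each source $s$ with $\mu(s)$. Therefore
\[
\cyc(\pi)=c+\cyc(\mu^{-1}\nu)\equiv p+X\equiv p+X_0+|\Omega|\pmod2 .
\]
Put $\kappa=p-1+X_0$. For (a), take $\Omega=\emptyset$. For (b), let $\Omega$ contain each source $s\neq0$, and the number $N+uN+u'$ for each inversion $(u,v),(u',v')$. Then $|\Omega|=\kappa$ and $\cyc(\pi)$ is odd.\qed

\paragraph{Two gadgets without cycles:}
The first gadget redirects a connection under the control of any \pspace\ predicate. The second makes or breaks a connection, under the control of an \spp\ predicate.

\begin{lemma}[Switch]\label{lem:switch}
For a closed prenex quantified boolean formula $\Phi$ with $d$ variables, there is a succinct figure in a rectangle $[0,w_d]\times[-d-1,d+1]$ with the following properties. It meets the vertical sides only at $\mathrm{IN}=(0,0)$, $\mathrm{YES}=(w_d,-1)$ and $\mathrm{NO}=(w_d,1)$. It consists of two trees, one containing $\mathrm{YES}$ and the other $\mathrm{NO}$. The point $\mathrm{IN}$ lies in the first tree if $\Phi$ is true, and in the second otherwise.
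\end{lemma}

\begin{proof}
For $d=0$, let $w_0=2$. Join $(0,0)$ to $(1,0)$, and $(1,\pm1)$ to $(2,\pm1)$. Join $(1,0)$ to $(1,-1)$ if $\Phi$ is true, and to $(1,1)$ if it is false.

For $d>0$, put $w=w_{d-1}$ and $w_d=2w+4$. Place the figures for the two values of the first variable over $[0,w]$ and $[w+2,2w+2]$. Extend the YES and NO terminals of the right copy horizontally to $x=w_d$. If the first quantifier is universal, add the polygonal paths
\begin{gather*}
(w,-1),\ (w+1,-1),\ (w+1,0),\ (w+2,0)\qquad\text{and}\\
(w,1),\ (w+1,1),\ (w+1,d+1),\ (2w+3,d+1),\ (2w+3,1).
\end{gather*}
These join the left YES to the right IN, and the left NO to the right NO. Each tree on the left is attached once to a tree on the right, so there are again two trees. IN is joined to YES exactly when both subformulae are true. For an existential quantifier, reflect the two added paths in the $x$-axis. An edge is recognised by descending at most $d$ levels and evaluating the matrix of $\Phi$ at most once.\qed
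\end{proof}

\begin{lemma}[Valve]\label{lem:valve}
For a \gapp\ function $\varepsilon$ with values in $\{0,1\}$, there is a succinct figure in a rectangle, with a terminal on each vertical side, as follows. If $\varepsilon=1$, it is one tree containing both terminals. If $\varepsilon=0$, it consists of two trees containing one terminal each.
\end{lemma}

\begin{proof}
Write $\varepsilon=\delta_1+\cdots+\delta_T$, where $\delta_t\in\{-1,0,1\}$ is computable in polynomial time. Take the points $(t,y)$ with $0\leq t\leq T$ and $-T\leq y\leq T+1$. Join $(t-1,y)$ to $(t,y-\delta_t)$ whenever both points exist. This partitions the points into disjoint left-to-right paths, possibly of length zero, whose ends lie on the boundary of the array.

Run one rail outside the left and top sides, and join to it every left end with $y\geq1$. Run a disjoint rail outside the bottom and right sides, and join to it every right end with $y\leq0$. Put one terminal on each rail. After scaling, replace diagonal edges by staircases.

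A path that touches the top row stays in $y\geq1$, and one that touches the bottom row stays in $y\leq0$. Each of these is attached exactly once. Any other path runs from some $(0,y)$ to $(T,y-\varepsilon)$. It is attached to the first rail if $y\geq1$, and to the second if $y\leq\varepsilon$. So it too is attached exactly once, except when $y=\varepsilon=1$, in which case it joins the rails.\qed
\end{proof}

We now prove Lemma~\ref{lem:embed}. The \emph{contours} of a plane graph are the boundary curves of a thin neighbourhood of it, directed with the graph on their left. In our graphs every port will be a leaf, so exactly one contour passes it, once. We aim for the following.

\paragraph{Property 1:}
For each cycle of $\pi$, one contour passes exactly the ports of that cycle, in the order given by $\pi$. There is one further contour if $\cyc(\pi)\equiv\varepsilon\pmod2$, and none otherwise.

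\paragraph{A layout in polynomial space:}
We distribute the cycles of $\pi$ into \emph{blocks}. Each block has an outer slot followed by an inner slot. If $\varepsilon=0$, the inner slot of the first block is unavailable. Fill the available slots in order, one cycle to a slot, using as few blocks as possible. Begin with the cycle through $\mu(0)$, written starting from $\mu(0)$. Write the other cycles starting from their least elements, and take them in the order of those elements. With $k$ blocks there are $2k-1+\varepsilon$ available slots. So one available slot remains empty if $\cyc(\pi)\equiv\varepsilon$, and none does otherwise.

A block with outer cycle $(u_1\ldots u_i)$ and inner cycle $(v_1\ldots v_j)$, where $j=0$ if the inner slot is unused, contributes the list
\[
u_1,\ *,\ v_1,\ldots,v_j,\ *,\ u_2,\ldots,u_i .
\]
Concatenate these lists, and let $r(v)$ be the position of $v$. The total length is less than $M=3N$, and $r(\mu(0))=1$.

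Scale the system of leads by $3M$. Write $[a,b]\times\{0\}$ for the bar and $(x_v,0)$ for the port of $v$. Let $K_v$ be the lead ending at that port if $v$ is a sink, and the port alone if $v$ is internal. For $1\leq d\leq M$, the points at $\ell_\infty$-distance exactly $d$ from $K_v$ form a simple closed lattice curve. Because of the scaling, these curves avoid each other and all leads. For $v\neq\mu(0)$ they lie in the interior of the box. Each meets the strip $[a,b]\times(0,M]$ only in a cap over its own port. Deleting the cap leaves a \emph{detour} $D(v,d)$ from $(x_v-d,0)$ to $(x_v+d,0)$.

For each position $j$ in the list, \emph{track} $j$ starts at $(a,j)$ and runs east at height $j$. It treats each port $v$ that it comes to as follows (see Figure~\ref{fig}).
\begin{itemize}
\item If $j>r(v)$, it passes straight above.
\item If $j=r(v)$, it descends at $x_v$ to the port and stops.
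\item If $j<r(v)$, put $d=r(v)-j$. It descends at $x_v-d$, follows $D(v,d)$, and returns to height $j$ at $x_v+d$.
\end{itemize}
The starred tracks stop at $x=b$. Near any port, a higher track descends closer to the port than a lower one, so the tracks are disjoint. No track takes a detour around $K_{\mu(0)}$, so all stay inside the box.

In each block, join the left ends of all its tracks by a vertical segment. Join the right ends of its two starred tracks by another; the tracks between them have already stopped. Call the resulting figure $F$. Its edges can be recognised in polynomial space.

Each block is a component of $F$ with exactly one cycle, and so has two contours. The inner contour passes the ports of the tracks between the stars. The outer contour passes the other ports of the block. Both do so in increasing cyclic order of track number, which is the order given by $\pi$.

The edge $e_0$ from $(a,2)$ to $(a,3)$ always lies on the cycle of the first block. Deleting it merges the two contours of that block. If $\varepsilon=0$, the inner one passes no port. Hence \emph{Property~1 holds for $F$ if $\varepsilon=1$, and for $F-e_0$ if $\varepsilon=0$.}

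\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.4]
\draw[gray,dotted] (0,0)--(20,0);
\draw[thick] (0,1)--(2,1)--(2,-4)--(6,-4)--(6,1)--(8,1)--(8,-4)--(16,-4)--(16,1)--(18,1)--(18,0);
\draw[thick] (0,2)--(3,2)--(3,-3)--(5,-3)--(5,2)--(9,2)--(9,-3)--(15,-3)--(15,2)--(20,2);
\draw[thick] (0,3)--(4,3)--(4,0);
\draw[thick] (0,4)--(11,4)--(11,-1)--(13,-1)--(13,4)--(20,4);
\draw[thick] (0,5)--(12,5)--(12,0);
\draw[thick] (0,1)--(0,5) (20,2)--(20,4);
\draw[->,gray,very thick] (4,-2)--(4,-0.25);
\foreach \x in {4,12,18}{\fill (\x,0) circle (0.22);}
\node[left] at (0,1){$u_1$};\node[left] at (0,2){$*$};
\node[left] at (0,3){$v_1$};\node[left] at (0,4){$*$};
\node[left] at (0,5){$u_2$};
\begin{scope}[shift={(28,0.5)}]
\draw[dashed] (-5,-5) rectangle (5,5);
\foreach \t in {0,90,180,270}{
\begin{scope}[rotate=\t]
\draw[->,thick] (-3,3)--(-0.8,3);
\draw[thick] (0.8,3)--(3,3);
\draw[->,thick] (0.8,3.7)--(2,3.7)--(2,5);
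\draw[->,thick] (-2,5)--(-2,3);
\draw[fill=gray!30] (-0.8,2.5) rectangle (0.8,4.1);
\end{scope}}
\end{scope}
\end{tikzpicture}
\caption{Left: a block with outer cycle $(u_1u_2)$ and inner cycle $(v_1)$, not to scale. Dots are ports, and the grey arrow is a lead. Right: the cell that replaces a point of the board. Shaded boxes are switches. Arrows in the cell only indicate how it is read; the figure is undirected.}\label{fig}
\end{figure}

\paragraph{Making the layout succinct:}
The \emph{board} $B$ consists of the lattice points in the interior of the box that lie on no $K_v$. It is recognisable in polynomial time, and contains every vertex of $F$ except the ports.

The board is connected by unit steps. To see this, consider the squares of the lattice before it was scaled by $3M$. The leads contain no cycle and touch the boundary only once. So one can pass from any of these squares to any other across sides that are not on leads. The lattice points inside each square are connected, and every other point of $B$ is within two steps of one of them, in $B$.

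Give every $z\in B$ a pointer to a neighbour $\sigma(z)\in B$, as follows.
\begin{itemize}
\item On a cycle of $F$, follow the cycle in the direction that goes up its left side. In particular $\sigma(a,2)=(a,3)$.
\item Elsewhere on $F$, move along $F$ towards the cycle.
\item Off $F$, move to the first neighbour that is closer to $F\cap B$, with distance measured in $B$.
\end{itemize}
The edges $\{z,\sigma(z)\}$, together with the edges at the ports, form a figure $F^+$. It is $F$ with some hanging trees attached, away from the ports.

Reachability and distance in these exponentially large graphs can be computed in polynomial space by Savitch's theorem~\cite{Sav}. Hence so can $\sigma$. Since truth of quantified boolean formulae is \pspace-complete~\cite{SM}, we can construct in polynomial time, for neighbours $z,z'\in B$, a formula $\Phi_{z,z'}$ that is true exactly when $\sigma(z)\neq z'$. Pad these formulae to have a common number of variables.

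Scale again, by enough to make room for the switches. Replace each $z\in B$ by a \emph{cell}, occupying what was the unit square centred at $z$ (Figure~\ref{fig}). The cell contains a square \emph{ring}, read clockwise. For each neighbour $z'\in B$, insert the switch for $\Phi_{z,z'}$ into the side of the ring that faces $z'$. The ring enters at IN and continues from YES. From NO, a \emph{lane} runs into the cell of $z'$, where it joins the ring at an ordinary junction. The lanes from $z$ to $z'$ and from $z'$ to $z$ run side by side. A side facing a point outside $B$ has no switch and no lanes. Join each port by a vertical segment to the ring of the cell above it.

Finally, scale once more, and replace a fixed straight piece of the lane from $(a,2)$ to $(a,3)$ by the valve for $\varepsilon$. Call the result $\widehat F$. It is succinct, because the contents of a cell depend on the formulae $\Phi_{z,z'}$ through Lemma~\ref{lem:switch}, and drawing them does not require their truth values. It meets the leads only at ports.

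\paragraph{Proof that $\widehat F$ has Property 1:}
Two operations on a plane graph preserve the number of contours and the cyclic sequence of ports on each. One is deleting a hanging tree that contains no port. The other is contracting a non-loop edge that is not incident to a port.

By Lemma~\ref{lem:valve}, deleting hanging trees turns the valve into a path if $\varepsilon=1$, and into a gap if $\varepsilon=0$. Treat it for now as a path.

By Lemma~\ref{lem:switch}, deleting hanging trees turns each switch into a path from IN to one of its other terminals. If $\sigma(z)\neq z'$, the lane from $z$ to $z'$ now hangs from the ring of $z'$, and we delete it. The ring of $z$ is broken exactly once, at the switch facing $\sigma(z)$. It is thus a single path, which contains all the junctions of the cell and continues into the lane to $\sigma(z)$. Contract this path to a point within the cell. This keeps the cyclic order in which the remaining lanes and any port segment leave the cell. We obtain the plane graph $F^+$, up to subdivision, and deleting its added trees gives $F$.

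The lane with the valve has become $e_0$. So $\widehat F$ reduces to $F$ if $\varepsilon=1$, and to $F-e_0$ if $\varepsilon=0$. In both cases Property~1 follows.

\paragraph{From contours to the graph $G$:}
Scale by 4, and realise the contours of $\widehat F$ as the curves at $\ell_\infty$-distance 1 from it. Their edges and directions are determined locally, so they form a succinct wiring. At a port $(x,0)$ the contour runs
\[
(x-1,-1)\to(x,-1)\to(x+1,-1).
\]
Place the corresponding vertex of $G$ at $(x-1,-1)$. If it is a sink, delete the arc leaving that point, and delete the last arc of the lead that arrives at this port. The lead now ends at $(x,-1)$ and feeds the rest of the contour. Place each source at the start of its lead.

Let $W$ be the union of the modified contours and leads. It is a succinct wiring. By Property~1, the contour leaving the port of $v$ next visits the port of $\pi(v)$. For internal $v$, this gives a path from $v$ to $S(v)$. For $v=\mu(s)$, it combines with the lead of $s$ to give a path from $s$ to $S(s)$. These paths are internally disjoint, and they cover $W$ apart from the possible further contour. So $W$ is a subdivision of $G$, with a spare cycle exactly when $\cyc(\pi)\equiv\varepsilon\pmod2$.

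Extend the lead of $0$ backwards, one step below the box and then west until it is left of the box. Move the vertex $0$ to the new starting point, and translate that point to the origin. Observation~\ref{obs}(a) now gives the required instance. The sites are obtained from the ports and starting points by known scalings and shifts. This proves Lemma~\ref{lem:embed} and Theorem~\ref{thm:main}.\qed

\medskip
The construction also works when $P$ and $S$ are oracles. The matrix of the standard formula for a polynomial-space computation checks a single step of the machine, which takes at most one query. Lemma~\ref{lem:switch} only needs to evaluate that matrix. Thus each colour is determined by a number of queries polynomial in $n$.

\section{Proofs of Theorems~\ref{thm:equiv} and~\ref{thm:cross}}

In a wiring with only one path, the cycles can be counted, with signs, from local information. Let $W$ be such a wiring, with its path running from $s=(x_s,y_s)$ to $t=(x_t,y_t)$. Define three integers:
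\begin{itemize}
\item $\alpha$ is the number of turns from south to east, minus the number from east to south.
\item $\beta$ is the number of northward arcs minus the number of southward arcs, between rows $y_s-1$ and $y_s$, with $x>x_s$.
\item $\gamma$ is the number of southward arcs minus the number of northward arcs, between rows $y_t$ and $y_t+1$, with $x<x_t$.
\end{itemize}
Put $\Lambda(W)=\alpha-\beta-\gamma$. We need not know $s$ and $t$ in advance, since we can sum over all points and test whether each is a source or a sink. So $\Lambda$ is a sum, over points and pairs of points, of terms in $\{-1,0,1\}$ that each depend on a bounded number of arcs. For succinct wirings it is a \gapp\ function.

\begin{lemma}\label{lem:turn}
The path contributes $0$ to $\Lambda(W)$, and each cycle contributes $+1$ or $-1$.
\end{lemma}

\begin{proof}
Let $\theta$ be a unit vector slightly clockwise from east. Choose it so close to east that the ray from $s$ in direction $\theta$, and the ray from $t$ in direction $-\theta$, cross exactly the arcs counted by $\beta$ and by $\gamma$ respectively. Round the corners of $W$ in small neighbourhoods that miss these rays. Then $\alpha$ counts the passages of the tangent direction through $\theta$, with anticlockwise passages positive.

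Parametrise the path as $h:[0,1]\to\mathbb R^2$. For $u<u'$ take the direction of $h(u')-h(u)$, and for $u=u'$ take the tangent direction. Since the path is simple, this is a continuous map from the triangle $0\leq u\leq u'\leq1$ to the circle. Hence the signed number of passages through $\theta$ along the diagonal equals the number along the side $u=0$ plus the number along the side $u'=1$. These three numbers are the contributions of the path to $\alpha$, $\beta$ and $\gamma$.

A cycle is a simple closed curve. By the theorem of turning tangents~\cite{Hopf}, it contributes $\tau$ to $\alpha$, where $\tau=1$ if it runs anticlockwise and $\tau=-1$ otherwise. Its contributions to $\beta$ and $\gamma$ are its winding numbers about $s$ and $t$. The path joins these points without meeting the cycle, so both numbers are $0$ or both are $\tau$. The total is $\tau$ or $-\tau$.\qed
\end{proof}

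For $z\in\{0,1\}^m$, let $G_z$ have vertices $(i,j)$, for $0\leq i\leq m$ and $j\in\{0,1\}$, and arcs
\[
(i-1,j)\to(i,j\oplus z_i)\quad(1\leq i\leq m),\qquad (m,1)\to(0,1).
\]
Its only source is $(0,0)$ and its only sink is $(m,0)$. It has no cycle if $z$ has odd weight, and one cycle if $z$ has even weight. For $m=2^{n-1}-1$ it is the graph of an $n$-bit instance, in which each value of $P$ or $S$ depends on at most one bit of $z$.

\paragraph{Proof of Theorem~\ref{thm:equiv}:}
Clearly (i) implies (ii).

Assume (ii), and let $L\in\parp$. For an input $x$, let $z$ be the characteristic vector of its accepted witnesses, padded with zeros. Circuits for $G_z$ can be constructed in polynomial time. Apply $f$ and Observation~\ref{obs}(b). This gives a succinct wiring $W$ with one path, having no cycle if $x\in L$ and one cycle otherwise. By Lemma~\ref{lem:turn}, the characteristic function of $L$ is $1-\Lambda(W)^2$, which is in \gapp. So (iii) holds.

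Assume (iii). Then $\varepsilon=\kappa\bmod2$ is a \gapp\ function. The leads of Lemma~\ref{lem:leads}(a) satisfy $\cyc(\pi)\equiv\varepsilon+1\pmod2$, so Lemma~\ref{lem:embed} gives an exact embedding. So (i) holds.\qed

\paragraph{Proof of Theorem~\ref{thm:cross}:}
Let $m=2^{n-1}-1$. Let $c(z)\in\{0,1\}$ be the number of cycles of $G_z$, and let $X(z)\leq K$ be the number of crossings in its drawing. Smooth the drawing to get a wiring $W_z$ with one path. Each smoothed crossing changes the number of cycles by one. So the number of cycles of $W_z$ is at most $1+X(z)$, and is congruent to $c(z)+X(z)$ modulo 2. By Lemma~\ref{lem:turn}, the integer $Y(z)=\Lambda(W_z)+X(z)$ satisfies
\[
-1\leq Y(z)\leq2K+1,\qquad Y(z)\equiv c(z)\pmod2 .
\]
Each term in the sum defining $Y$ is determined by $O(q)$ queries to $z$. Hence $Y$ is a real polynomial in $z$ of degree $O(q)$. Compose it with the univariate polynomial of degree at most $2K+2$ that sends each of $-1,\ldots,2K+1$ to its residue modulo 2. This represents $c(z)$ by a polynomial of degree $O((K+1)q)$. But $1-c(z)$ is the parity of $m$ bits, which has degree $m$~\cite{MP}.\qed

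\section{Conclusion and Further Work}

A planar reduction can preserve every path and every cycle of an \eotl\ graph, with the vertices in their original order. The only obstruction is a parity bit. It can be absorbed by a second path or by a spare cycle, and it can be dispensed with altogether precisely when $\parp=\spp$. Unless that equality holds, the spare cycle produced by $f_1$ cannot even be recognised in polynomial time, since it could then be erased.

Two questions remain. Our grid has side $2^{\mathrm{poly}(n)}$, against $2^{O(n)}$ in~\cite{CD}, and we do not know how small it can be for a black-box reduction that preserves the pairing of endpoints. We also do not know whether a single map can provide both guarantees of Theorem~\ref{thm:main}.

\end{document}
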